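# Stability in Proportional Clustering: The Price of Metric Justified Representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kellerhals and Peters (NeurIPS'24) showed that the metric axioms mJR and mPJR imply approximations to several fairness notions for clustering, all of which relax *distances*. Jiang, Munagala, and Wang (STOC'20) keep distances exact and relax *coalition sizes*: some clustering is $O(1)$-stable, meaning that no candidate is preferred to it by more than $O(n/k)$ agents. We ask whether one clustering can have both guarantees. For the exact axioms it cannot: in some instances, every mJR clustering omits a candidate preferred by almost a quarter of all agents. We then determine how far the distances in each axiom must be stretched to remove this conflict. For mJR, every stretch $1+\varepsilon$ suffices, and the optimal stability is $\Theta(\varepsilon^{-1}\log\varepsilon^{-1})$. For mPJR, the threshold is exactly $\sqrt2$: the optimal stability is $\Theta(k)$ up to this stretch and $O(\log^2k)$ for every fixed larger one.

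## 1 Fair and stable clustering

When $k$ centers are chosen for $n$ agents, any $n/k$ agents have a claim to one of them. Ideally, no group of this size should find a candidate that all its members prefer to their closest center. This is not always achievable [7], and the demand has been weakened in two ways. *Proportional fairness* [7] lets a group object only if every member improves by a constant factor. *Approximate stability* [14] counts every improvement, but lets only groups of size $\gamma n/k$ object.

Each relaxation permits something that the other forbids. An approximately stable clustering may ignore a remote town of $n/k$ inhabitants. An approximately proportionally fair clustering may omit a site that half of the population would switch to, however large $k$ is.

Kellerhals and Peters [17] unified the notions that relax distances. Their axiom mJR implies approximations to proportional fairness, individual fairness [15], and the transferable core [18]. Its strengthening mPJR does the same for the $q$-core [10]. Stability appears in their conclusion as a separate direction. We ask whether it can be added to the list: *among the clusterings that satisfy a metric JR axiom, is one approximately stable?*

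Giving half of the centers to each goal does not answer this question, since it doubles the quota in the axiom and the remote town loses its claim. The axioms may use up all $k$ centers, so the same centers have to serve both purposes.

**Our contributions.** We say that an axiom holds with *stretch* $\lambda$ if a group that is cohesive at distance $y$ is represented within distance $\lambda y$.

In Section 3 we determine the trade-off between stretch and stability for mJR up to a constant factor. In particular, for every $\varepsilon>0$, some clustering is at once $(1+\sqrt2+\varepsilon)$-proportionally fair, $(2+\varepsilon)$-individually fair, and $O_\varepsilon(1)$-stable. The matching lower bound holds already for individual fairness, and even if agents and candidates coincide. Thus the optimal individual fairness factor $2$ can be approached, but not attained, by $o(k)$-stable clusterings.

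In Section 4 we show that the conflict with mPJR persists up to and including stretch $\sqrt2$. For any larger stretch, a variant of the expanding approvals rule that postpones the choice of some centers is polylogarithmically stable. We do not know whether constant stability is possible in this range.

| Requirement | Stretch | Best stability that can be guaranteed |
|---|---|---|
| $\lambda$-mJR, or $(1+\lambda)$-individual fairness | $\lambda=1$ | $\Theta(k)$ |
| $\lambda$-mJR, or $(1+\lambda)$-individual fairness | $\lambda=1+\varepsilon$ | $\Theta(\min\{k,\ \varepsilon^{-1}\log\varepsilon^{-1}\})$ |
| $\lambda$-mPJR | $1\le\lambda\le\sqrt2$ | $\Theta(k)$ |
| $\lambda$-mPJR | $\lambda=\sqrt2+\varepsilon$ | $O(\varepsilon^{-1}\log\varepsilon^{-1}\cdot\log^2k)$ |

**Related work.** *Proportional fairness* can be approximated within $1+\sqrt2$ by Greedy Capture [7]. Cookson, Deltl, and Oh proved a lower bound of $2.1508$ [8], and showed that the optimal factor is $2$ when every agent is a candidate [9]. Li et al. [18] relax distances and sizes within a single guarantee. We require two guarantees, each exact in one of the parameters.

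The axiom *mPJR* is equivalent to a notion of Aziz et al. [4], who satisfy it with a spatial version of Expanding Approvals [3]. Stretched versions are used by He, Vollen, and Elkind [13] and by Kalayci and Micha [16].

*Stability* against single candidates goes back to the local stability of Aziz et al. [1]. Jiang et al. [14] gave the first constant approximation, and Charikar et al. [6] and Nguyen, Song, and Lin [20] improved the constant. For ranked ballots, recent papers [2, 19] combine the rank-PJR+ axiom of Brill and Peters [5] with strengthenings of proportionality for solid coalitions. We know of no earlier result for general metrics that combines $o(k)$-stability with a constant approximation to proportional or individual fairness at the quota $n/k$.

**Model and notation.** The agents $N$, with $|N|=n$, and a finite nonempty set $C$ of candidates are points of a pseudometric space with distance $d$. An *outcome* is a set $W\subseteq C$ of at most $k$ *centers*. We write $B(x,r)$ for the closed ball, $d(x,S)$ for the distance to the closest point of $S$ (infinite if $S$ is empty), and $d^q(x,S)$ for the distance to the $q$-th closest. The *mass* of a set $S$ is $\mu(S)=|S\cap N|\,k/n$, so $\mu(N)=k$. Our constructions place agents and candidates on the vertices of a weighted graph and use shortest-path distances.

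## 2 Stability and the metric JR axioms

We begin with the two notions that we want to combine.

**Definition 1.** Given an outcome $W$, agent $i$ is a *supporter* of $c\in C$ if $d(i,c)<d(i,W)$. The outcome is *$\gamma$-stable* if the supporters of each candidate have mass less than $\gamma$.

**Definition 2.** Let $\lambda\ge1$. An outcome satisfies *$\lambda$-mPJR* if the following holds for all $y\ge0$, integers $\ell\ge1$, and $S\subseteq N$ with $\mu(S)\ge\ell$. If $\ell$ candidates lie within distance $y$ of every member of $S$, then at least $\ell$ centers $w$ have $d(w,S)\le\lambda y$. It satisfies *$\lambda$-mJR* if this holds for $\ell=1$.

For $\lambda=1$ these are the axioms of [17], which can always be satisfied. Every outcome is trivially $(k+1)$-stable.

**Example.** For $t\in[k]$, join agents $u_t$ and $v_t$ to a candidate $e_t$ by edges of length $k+t$. Join $u_t$ to a common candidate $c$ by an edge of length $k+t-\frac12$. The outcome $\{e_1,\dots,e_k\}$ satisfies mJR: each $v_t$ has her closest candidate, and a group containing $u_s$ and $u_t$ with $s<t$ is represented through $u_s$. Yet half of the agents support $c$. Replacing $e_1$ by $c$ repairs this example, but we will see that a repair is not always possible. ◇

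We use the following theorem as a black box. It is the special case of [14, Theorem 1] in which voters judge a committee by its best member. Rational weights are obtained by replicating voters.

**Theorem 1 (Jiang, Munagala, and Wang).** *Let $\gamma_0=32$. Consider finitely many voters with positive rational weights of total $m>0$, each with a weak order on $C$. For every integer $s\ge1$ there is a set $Y\subseteq C$ with $|Y|\le s$ such that, for every $c\in C$, the voters who strictly prefer $c$ to all members of $Y$ have weight less than $\gamma_0m/s$.*

Any improvement of $\gamma_0$ carries over to our bounds.

Next we recall three fairness notions.

- An outcome $W$ is in the *$\alpha$-$q$-core* if, whenever $C'\subseteq C$, $S\subseteq N$, and $q\le|C'|\le\mu(S)$, some $i\in S$ has $d^q(i,W)\le\alpha\,d^q(i,C')$.
- It is *$\alpha$-proportionally fair* if this holds for $q=|C'|=1$.
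- For $N\subseteq C$, it is *$\beta$-individually fair* if $d(i,W)\le\beta y$ whenever $i\in N$ and $\mu(B(i,y))\ge1$.

The arguments of [7, 10, 17] tolerate a stretch.

**Observation 2.** *Every $\lambda$-mJR outcome is $\lambda(1+\sqrt2)$-proportionally fair and, if $N\subseteq C$, $(1+\lambda)$-individually fair. Every $\lambda$-mPJR outcome is in the $(2+3\lambda)$-$q$-core for all $q$.*

*Proof.* Let $\mu(S)\ge1$ and $c\in C$. Let $i\in S$ be furthest from $c$, at distance $y$. Some $j\in S$ has $d(j,W)\le\lambda y$. If $d(j,c)\ge(\sqrt2-1)y$, then $d(j,W)\le\lambda(1+\sqrt2)d(j,c)$. Otherwise $d(i,W)\le\sqrt2y+\lambda y\le\lambda(1+\sqrt2)d(i,c)$. We also have $d(c,W)\le(1+\lambda)y$, which gives individual fairness when $c$ is an agent.

For the $q$-core, let each member of $S$ mark her $q$ closest candidates in $C'$. Some candidate is marked by a group $S'$ of mass at least $q$. Let $i\in S'$ maximize $\rho=d^q(i,C')$. All of $S'$ is within $2\rho$ of $i$, and hence within $3\rho$ of the $q$ candidates marked by $i$. Thus $d^q(i,W)\le2\rho+3\lambda\rho$. ∎

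## 3 Stability bounds for mJR outcomes

We first show that any stretch above $1$ allows a stability bound independent of $k$.

**Theorem 3.** *Let $0<\varepsilon\le1$, $\lambda=1+\varepsilon$, and $L=\lceil\log_\lambda(2/\varepsilon)\rceil$. Every instance has an outcome that satisfies $\lambda$-mJR and is $(\sqrt L+\sqrt{\gamma_0})^2$-stable.*

We modify Greedy Capture so that it looks ahead for opportunities to save centers. Let $\kappa=\sqrt{\gamma_0/L}$. **Look-Ahead Capture** starts with $W_0=\emptyset$ and runs through the distinct agent–candidate distances $y$ in increasing order. For each $y$ it performs three steps.

1. Delete every remaining agent $i$ with $d(i,W_0)\le\lambda y$.
2. While the remaining agents in $B(c,\lambda y)$ have mass at least $1+\kappa$ for some candidate $c$, add $c$ to $W_0$ and delete them.
3. While the remaining agents in $B(c,y)$ have mass at least $1$ for some candidate $c$, add $c$ to $W_0$ and delete them. Call these agents *tight at $y$*.

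The saved centers are then used for the agents who never become tight. Apart from one use of Theorem 1, the construction takes polynomial time.

*Proof of Theorem 3.* Let $S\subseteq N\cap B(c,y)$ have mass at least $1$. We may assume that $y=\max_{i\in S}d(i,c)$. After step 3 for $y$, some member of $S$ has been deleted, and she has a center within $\lambda y$. Hence every outcome containing $W_0$ satisfies $\lambda$-mJR.

Let $F$ be the set of agents who never become tight. Then $|W_0|\le\mu(N\setminus F)+\mu(F)/(1+\kappa)$, so
$$s:=k-|W_0|\ge\frac{\kappa}{1+\kappa}\,\mu(F).$$
If $F$ is empty, put $W=W_0$. Otherwise $s$ is a positive integer. Apply Theorem 1 to $F$, with candidates ranked by distance, and put $W=W_0\cup Y$. Fix a candidate $c$. Its supporters in $F$ have mass less than $\gamma_0(1+\kappa)/\kappa$.

It remains to count the tight supporters of $c$. A supporter $i$ who is tight at $y$ has $d(i,c)<d(i,W)\le y$. Let $y_0$ be the smallest value at which a supporter is tight. Then $y_0>0$, and $d(c,W_0)<2y_0$ once $y_0$ has been processed. A supporter $i$ who is tight at $y>y_0$ survived step 1 for $y$, so at that moment
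$$(1+\varepsilon)y<d(i,W_0)<y+2y_0 .$$
Thus $y<2y_0/\varepsilon\le\lambda^Ly_0$. Every tight supporter is therefore tight at a value in one of the $L$ intervals $[\lambda^jy_0,\lambda^{j+1}y_0)$ with $0\le j<L$.

Fix one interval, and let $y$ be its smallest value at which a supporter is tight. All supporters belonging to this interval lie in $B(c,\lambda y)$ and still remain after step 2 for $y$. So their mass is less than $1+\kappa$. Altogether, the supporters of $c$ have mass less than
$$(1+\kappa)(L+\gamma_0/\kappa)=(\sqrt L+\sqrt{\gamma_0})^2.\qquad∎$$

The dependence on $\varepsilon$, including the logarithm, is necessary even for individual fairness.

**Theorem 4.** *Let $0\le\varepsilon\le\frac25$. Let $p\ge2$, $K\ge1$, and $k\ge pK+p-1$ be integers with $\varepsilon(1+\varepsilon)^{2K-2}<1$. For every $\gamma<(1-\frac1p)K$, there is an instance with $k$ centers and $N=C$ in which no $(2+\varepsilon)$-individually fair outcome is $\gamma$-stable.*

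*Proof.* Let $\lambda=1+\varepsilon$. Since $\lambda^2<2$, we can choose $\theta>\lambda$ with $\lambda\theta<2$ and $\varepsilon\theta^{2K-2}<1$. Put $y_j=\theta^j$ and $g_j=y_j-\tau$. For sufficiently small $\tau>0$, all $g_j$ are positive and
$$2y_{j-1}>\lambda y_j\ \text{ and }\ g_{j+1}>\lambda y_j\quad(1\le j\le2K),\qquad g_j+g_1>\lambda y_j\quad(1\le j<2K).\tag{1}$$

A *gadget* consists of a path
$$x_0,\ e_1,\ x_1,\ e_2,\ \dots,\ e_{2K},\ x_{2K}$$
and a vertex $c$. Both edges at $e_j$ have length $y_j$. For each odd $j<2K$, an edge of length $g_j$ joins $c$ to $x_{j-1}$.

Let $\eta$ be a large multiple of $p$, and put $n_0=(1-\frac1p)\eta-K-1$ and $n_1=\eta-n_0-1$. Place $n_0$ agents on each $x_j$ with even $j$, and $n_1$ agents on each $x_j$ with odd $j$. Place one agent on every other vertex. The gadget then has $(K+1-\frac1p)\eta$ agents.

The instance consists of $p$ gadgets and $k-(pK+p-1)$ further vertices with $\eta$ agents each, all far apart. Thus $n/k=\eta$. Let $W$ be $(1+\lambda)$-individually fair. Each further vertex holds a center, so some gadget holds at most $K$ centers. Consider this gadget.

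The ball $B(e_j,y_j)$ contains $\eta$ agents, so there is a center within $(1+\lambda)y_j$ of $e_j$. A path from $e_j$ of at most this length has $\lambda y_j$ left after its first edge. By (1), it cannot reach $e_{j+1}$, cannot reach $c$ if $j$ is even, and cannot continue beyond $e_{j-1}$ or $c$. So the center lies on
$$e_{j-1}\ (\text{if }j>1),\quad x_{j-1},\quad e_j,\quad x_j,\quad\text{or}\quad c\ (\text{if }j\text{ is odd}).\tag{2}$$

For $j=2t$, this puts a center in each of the $K$ disjoint sets $Z_t=\{e_{2t-1},x_{2t-1},e_{2t},x_{2t}\}$. Hence each $Z_t$ holds exactly one center, while $c$ and $x_0$ hold none. Applying (2) to $j=1,3,5,\dots$ in turn shows that the center of $Z_t$ lies on $e_{2t-1}$ or $x_{2t-1}$.

Now let $j<2K$ be odd. A path from $x_{j-1}$ to a center starts with the edge to $e_j$, or passes through $c$, or passes through $e_{j-1}$. In each case it is longer than $g_j$, in the last case because $2y_{j-1}>y_j$. So the agents on $x_{j-1}$ support $c$. These supporters have total mass $Kn_0/\eta$, which exceeds $\gamma$ for large $\eta$. ∎

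**Corollary 5.** *For $k\ge3$ and $0\le\varepsilon\le\frac25$, the best stability that can be guaranteed together with $(1+\varepsilon)$-mJR is $\Theta(\min\{k,\varepsilon^{-1}\log\varepsilon^{-1}\})$, read as $\Theta(k)$ for $\varepsilon=0$. The same holds for $(2+\varepsilon)$-individual fairness on instances with $N\subseteq C$.*

*Proof.* Use Theorem 3 or the trivial bound $k+1$ for the upper bound. For the lower bound, use Theorem 4 with $p=2$ and $K=\min\{\lfloor\frac{k-1}2\rfloor,\lceil\frac12\log_{1+\varepsilon}\frac1\varepsilon\rceil\}$, omitting the second term if $\varepsilon=0$. Observation 2 links the two notions. ∎

Letting $p$ grow shows that, for unrestricted $k$ and $\varepsilon\to0$, the optimal stability lies between $\frac12-o(1)$ and $1+o(1)$ times $\varepsilon^{-1}\ln\varepsilon^{-1}$.

For $\varepsilon=0$, $p=2$, and $k=2K+1$, the supporters approach a quarter of all agents as $K$ grows. Since Greedy Capture and Expanding Approvals satisfy mJR [17], no choice of tie-breaking, payments, or completion to $k$ centers makes them $o(k)$-stable.

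## 4 Stability bounds for mPJR outcomes

Look-Ahead Capture saves centers by not charging agents who are close to an existing one. Under mPJR, such agents keep their claim to further centers. We show that this moves the threshold from $1$ to $\sqrt2$.

### 4.1 Stretch at most √2

**Theorem 6.** *Let $k\ge3$ and $K=\lfloor\frac{k-1}2\rfloor$. There is an instance in which no outcome satisfying $\sqrt2$-mPJR is $\frac K2$-stable.*

*Proof.* Put $y_t=10^t$ and $z_t=\sqrt2y_t+\frac12$. A gadget has agents $u_0,\dots,u_K$ and $v_1,\dots,v_K$, candidates $c,h_1,\dots,h_K$, and vertices $e_1,\dots,e_K$, where $e_t$ holds $t$ candidates. For each $t\in[K]$ it has the following edges:

- edges of length $y_t$ from $e_t$ to all of $G_t=\{u_0,\dots,u_{t-1},v_1,\dots,v_t\}$;
- edges of length $z_t$ from $h_t$ to $u_t$ and $v_t$;
- an edge of length $2z_t$ from $c$ to $u_t$.

Take two gadgets far apart. If $k$ is even, add a remote vertex with two agents and one candidate, which must be selected. Every agent has mass $\frac12$. An outcome satisfying $\sqrt2$-mPJR has at most $K$ centers in some gadget. Consider this gadget.

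The group $\{u_t,v_t\}$ is within $z_t$ of $h_t$. So one of its members has a center within $\sqrt2z_t<2y_t+1$. Only $h_t$ and the candidates on $e_t$ are this close. Indeed, the edges to $c$ and to $e_s$ with $s>t$ are too long. A path passing through $h_t$ has length at least $2z_t$, and a path passing through $e_t$ to another candidate has length at least $2y_t+10$. Hence each pair $\{e_t,h_t\}$ holds exactly one center, and $c$ is not selected.

The group $G_t$ has mass $t$ and is within $y_t$ of the $t$ candidates on $e_t$. So it needs $t$ centers within $\sqrt2y_t$. All edges at $h_s$ for $s\ge t$, and at $e_s$ for $s>t$, are longer than that. The earlier pairs supply at most $t-1$ centers, so the center of the $t$-th pair lies on $e_t$.

For $t\ge1$, a path from $u_t$ to a center passes through $c$, or passes through both $h_t$ and $v_t$, or starts with an edge of length at least $10y_t$. In each case it is longer than $2z_t$. Thus $u_1,\dots,u_K$ support $c$, and their mass is $K/2$. ∎

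### 4.2 Stretch above √2

The constant $\sqrt2$ in Theorem 6 cannot be increased.

**Theorem 7.** *Let $0<\varepsilon\le\frac12$ and $k\ge2$. Every instance has an outcome that satisfies $(\sqrt2+\varepsilon)$-mPJR and is $O(\varepsilon^{-1}\log\varepsilon^{-1}\cdot\log^2k)$-stable.*

In Theorem 6, the candidate $c$ collects a little support at each of many scales. Our algorithm limits the support at every single scale. This suffices for the logarithmically many scales at which the mass around $c$ doubles, a way of counting familiar from metric embeddings [12]. At the other relevant scales, $c$ lies in a tiny region that dominates its surroundings. There we let nearby agents buy centers in that region, and we choose the exact positions only at the end.

Throughout, let
$$\delta=\varepsilon/7<\tfrac1{10},\qquad\sigma=\sqrt2+3\delta,\qquad\lambda=\sqrt2+\varepsilon,\qquad\Lambda=2+4\gamma_0\log_2k.$$
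These values satisfy
$$(\sqrt2+5\delta)(1+\delta)\le\lambda<2.\tag{3}$$

We need two lemmas. The first provides stable sets that are paid for by voters who accept them, in the spirit of priceability [21].

**Lemma 8.** *Consider finitely many voters in the metric space, with positive rational weights of total at most $k$. Each voter $j$ accepts a set $A_j\subseteq C$. Then there is a set $T\subseteq C$ with the following properties.*

1. *There are rational payments in which each member of $T$ receives exactly $1$, each voter pays at most her weight, and voters pay only for candidates they accept.*
2. *For every $c\in C$, the voters $j$ with $c\in A_j$ and $d(j,c)<d(j,T)$ have weight at most $\Lambda$.*

*Proof.* We show by induction on $h$ that the bound $2+4\gamma_0h$ is attainable when the total weight $m$ is less than $2^{h+1}$. Taking $h=\lfloor\log_2k\rfloor$ then proves the lemma. If $m<2$, take $T=\emptyset$.

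Otherwise, let each voter $j$ rank $A_j$ by distance and put all other candidates last. Apply Theorem 1 with $s=\lfloor m/2\rfloor\ge m/4$ to obtain $Y$. For $Z\subseteq Y$, let $V(Z)$ be the set of voters who accept a member of $Z$. Writing $w$ for weight, choose $Z$ to maximize $|Z|-w(V(Z))$.

Comparison with the empty set gives $w(V(Z))\le|Z|\le m/2$. For $Z'\subseteq Y\setminus Z$, comparison with $Z\cup Z'$ gives $w(V(Z')\setminus V(Z))\ge|Z'|$. By the weighted form of Hall's theorem, the voters outside $V(Z)$ can pay for $Y\setminus Z$.

Apply the induction hypothesis to $V(Z)$ to obtain $T'$, and put $T=(Y\setminus Z)\cup T'$. If a candidate is paid for twice, discard one of its two sets of payments. This gives property 1.

A voter $j\notin V(Z)$ accepts no member of $Z$. So if $c\in A_j$ and $d(j,c)<d(j,T)$, she ranks $c$ above all of $Y$. Such voters have weight less than $4\gamma_0$. The voters in $V(Z)$ contribute at most $2+4\gamma_0(h-1)$. ∎

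The second lemma concerns the dominating regions. Call a candidate $c$ *central at radius $r$* if
$$\mu(B(c,\delta r))>\max\{3,\ \tfrac12\mu(B(c,10r))\}.$$

**Lemma 9.** *Let $c$ be central at $r$ and $c'$ be central at $r'$, where $r\le r'\le2r$. If $d(c,c')\le9r$, then $d(c,c')\le\delta(r+r')$.*

*Proof.* The balls $B(c,\delta r)$ and $B(c',\delta r')$ both lie in $B(c,10r)\cap B(c',10r')$. If they were disjoint, centrality would give each more mass than the other. ∎

The candidates central at $r$ therefore split into classes of diameter at most $2\delta r$ that are more than $9r$ apart. We call these classes *hubs*. For a hub $H$, let
$$P_H=\{i\in N:d(i,H)\le r\},\qquad Q_H=\{i\in N:d(i,H)\le\sigma r\}.$$
Since $\sigma<2$, a ball of radius $2r$ meets at most one of the sets $Q_H$.

**The algorithm.** In **Deferred Expanding Approvals**, each agent starts with budget $b_i=k/n$. We write $b(S)$ for the current total budget of the agents in $S$. Agents buy *seats* at price $1$, always with rational payments. A seat is a set of candidates, and the same set may be bought repeatedly. A *filling* chooses distinct candidates, one from each seat bought so far. The outcome will be a filling of the final seats.

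A candidate is *available* if some filling of the current seats omits it. We only buy seats that contain an available candidate, so a filling always exists. An unavailable candidate stays unavailable and belongs to the outcome.

The algorithm runs in rounds with radii $r=r_0(1+\delta)^t$ for $t=0,1,\dots$. Here $r_0=\delta\Delta/2$, where $\Delta$ is the smallest positive distance in $N\cup C$, or $1$ if there is none. In round $r$ we use the hubs at radius $r$ and the following terms.

- A hub is *live* while it contains an available candidate.
- An agent is *reserved* while she belongs to $P_H$ for a live hub $H$.
- An agent's *reach* is $(1+2\delta)r$ if she belongs to some $P_H$, and $r$ otherwise.

Each round has two phases.

*Phase 1.* All agents with positive budget take part, except for the members of sets $P_H$ with $b(P_H)<2$. Apply Lemma 8, giving participant $i$ weight $b_i/2$ and letting her accept the candidates within her reach. Go through the resulting set $T_r$. Whenever $x\in T_r$ is available, buy the seat $\{x\}$ with the payments from the lemma. Afterwards no member of $T_r$ is available.

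*Phase 2.* Apply the following rules, in any order, until neither applies.

- **(O)** If $c$ is available and the unreserved agents in $B(c,r)$ have total budget at least $1$, they buy the seat $\{c\}$.
- **(H)** If $H$ is live, $b(P_H)>0$, and $b(Q_H)\ge1$, then $Q_H$ buys the seat $H$. Agents outside $P_H$ pay only after the budget of $P_H$ is exhausted.

Two facts follow directly.

**(F1)** If agent $i$ pays for a seat in round $r$, all its candidates are within $(\sqrt2+5\delta)r<2r$ of $i$. They are even within her reach, unless she pays under rule (H) as a member of $Q_H\setminus P_H$. These *exceptional* payments total less than $1$ per hub and round, since the first such purchase exhausts $P_H$.

**(F2)** At the end of round $r$, each live hub has $b(P_H)=0$ or $b(Q_H)<1$. For each available $c$, the unreserved agents in $B(c,r)$ have total budget less than $1$. Consequently $b(B(c,r))<2$.

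At most $k$ seats are bought. Once $\delta r$ exceeds the diameter of $N\cup C$, either there is no hub, or $C$ is the only hub and $P_C=N$. If a candidate is still available after such a round, (F2) gives $b(N)<1$, and so $b(N)=0$ by integrality. Thus later rounds change nothing, and either all budgets are spent or all candidates are selected.

**Choosing the filling.** Consider a round and a hub $H$ that is still live at its end. Let $m$ be the number of times rule (H) was applied to $H$ in this round. Let $w_i$ be what agent $i$ paid for these $m$ seats plus, if $i\in P_H$, what she paid in Phase 1 of the round. We claim that
$$\textstyle\sum_iw_i\le3m.\tag{4}$$

In Phase 2, the members of $P_H$ pay only for seats $H$, and they end with total budget less than $1$. So they had less than $m+1$ after Phase 1. They spent at most half of their budgets in Phase 1, hence also less than $m+1$. This proves (4) for $m\ge1$. If $m=0$, they had less than $2$ at the start of the round, so they did not take part in Phase 1 and the sum is $0$.

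For each of the $m$ seats and each $i$ with $w_i>0$, create a voter at the position of $i$ who has weight $w_i/(3m)$ and accepts $H$. Do this for all such rounds and hubs. By (4), the voters of each seat have total weight at most $1$. So Lemma 8 applies to all these voters together and yields a set $T^*$.

By the payments for $T^*$, every subset $Z\subseteq T^*$ meets at least $|Z|$ seats. Hall's theorem matches $T^*$ to distinct seats. The matchable sets of candidates form a matroid [11] whose bases are the fillings. Hence some filling $W$ contains $T^*$, and we return it. It also contains every $T_r$.

*Proof of Theorem 7.* We verify the two guarantees in turn.

**Representation.** Let $S$, $\ell$, and $y$ be as in Definition 2. If the $\ell$ common candidates all belong to $W$, we are done. Otherwise $S\subseteq B(c,y)$ for some $c\notin W$, and $c$ is available at all times. We may assume $y\ge\Delta/2$, because any distance of at most $\lambda\Delta/2$ is zero.

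Call a seat *good* if each of its candidates is within $\lambda y$ of some member of $S$. Since seats cost $1$, it suffices to show that more than $\ell-1$ is paid for good seats.

Let $r$, $r^+$, and $r^-$ be the first round radii that are at least $y$, $\sqrt2y$, and $\delta r$, respectively. Each exceeds its target by a factor less than $1+\delta$, and $r^-\le r\le r^+\le2r$.

By (F1) and (3), every seat for which a member of $S$ pays up to round $r$ is good. If $b(S)<1$ after round $r$, we are done. Otherwise, by (F2), some member of $S$ is reserved at that moment. So there is a candidate $o$ that is central at $r$, is still available, and has $d(o,S)\le(1+2\delta)r$. Let $D=N\cap B(o,\delta r)$. By centrality, $\mu(D)>3$.

*Case 1: $S\cap D=\emptyset$.* By (F2), $b(S)<2$ after round $r$, so $S$ has paid more than $\ell-2$ for good seats. Since $o$ was available after round $r^-$, (F2) also gives $b(D)<2$ at that time. Thus $D$ had paid more than $1$ for seats whose candidates lie within $2r^-+\delta r\le4\delta r$ of $o$. These candidates are within $(1+6\delta)r\le(\sqrt2+5\delta)r\le\lambda y$ of $S$, so these seats are good too. As $S$ and $D$ are disjoint, they together pay more than $\ell-1$ for good seats.

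*Case 2: $S\cap D\ne\emptyset$.* Now $d(o,S)\le\delta r$, and every member of $S$ is within $2y+\delta r$ of $o$. Let $H'$ be a hub of a round $r'\in[r,r^+]$ such that $Q_{H'}$ meets $S$. Each $o'\in H'$ has $d(o,o')\le2y+\delta r+2r'\le9r$. By Lemma 9,
$$d(o,o')\le\delta(r+r')\qquad\text{for all }o'\in H'.\tag{5}$$
So all of $H'$ lies within $4\delta r\le\lambda y$ of $S$, and the seat $H'$ is good.

Any other seat for which a member of $S$ pays in these rounds lies within her reach. By (3), this reach is at most $(1+2\delta)(1+\delta)\sqrt2y\le\lambda y$. Hence $S$ pays only for good seats up to round $r^+$, and it suffices to show that $b(S)<1$ after that round.

If no reserved member of $S$ has positive budget at that moment, this follows from (F2). Otherwise there is a live hub $H'$ such that $P_{H'}$ meets $S$ and $b(P_{H'})>0$. Then $b(Q_{H'})<1$ by (F2). By (5), every $i\in S$ has
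$$d(i,H')\le2y+\delta r+\delta(r+r^+)\le(\sqrt2+3\delta)r^+=\sigma r^+,$$
where we used $2y\le\sqrt2\,r^+$. Thus $S\subseteq Q_{H'}$, and $b(S)<1$.

**Stability.** Centers have no supporters, so fix $c\notin W$ and let $U$ be its set of supporters. All budgets are spent, so $\mu(U)$ is the total amount paid by $U$. By (F1), a supporter $i$ who pays in round $r$ has $d(i,c)<d(i,W)<2r$. In particular, the supporters who pay in one round meet at most one set $Q_H$. We distinguish three kinds of rounds.

*Rounds in which $c$ is central.* The hub $H$ containing $c$ is live throughout the round, and $B(c,2r)$ meets no $Q_{H'}$ with $H'\ne H$. A supporter in $P_H$ is reserved, so she pays only in Phase 1 and for seats $H$. A paying supporter outside $P_H$ has reach $r$ and $d(i,W)>d(i,c)>r$. So all her payments in this round are exceptional payments for $H$.

In both cases her payment in the round equals $w_i$. The voters created from it have total weight $w_i/3$, accept $c$, and are closer to $c$ than to $T^*\subseteq W$. By Lemma 8, $U$ pays at most $3\Lambda$ in all these rounds together.

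*Rounds with $\mu(B(c,10r))<6$.* These balls are nested and contain all supporters who pay in these rounds. So $U$ pays less than $6$ in all these rounds together.

*All other rounds.* Here $\mu(B(c,10r))\ge6$ and $\mu(B(c,\delta r))\le\frac12\mu(B(c,10r))$. Let $J=\lceil\log_{1+\delta}(10/\delta)\rceil$. If two such rounds $r<r'$ are at least $J$ rounds apart, then $B(c,10r)\subseteq B(c,\delta r')$, and so $\mu(B(c,10r'))\ge2\mu(B(c,10r))$. Since masses are at most $k$, there are at most $J\log_2k$ such rounds.

In each of them, the exceptional payments of $U$ total less than $1$. The paying supporters who did not take part in Phase 1 belong to a single set $P_H$ whose budget was less than $2$. Every other payment of $U$ is made by a participant $i$ for a seat within her reach. As $d(i,c)<d(i,W)$, she accepted $c$ in Phase 1 and is closer to $c$ than to $T_r\subseteq W$. By Lemma 8, these participants started the round with total budget at most $2\Lambda$. So $U$ pays at most $2\Lambda+3$ in the round.

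Summing up,
$$\mu(U)<3\Lambda+6+(2\Lambda+3)J\log_2k=O(\varepsilon^{-1}\log\varepsilon^{-1}\cdot\log^2k).\qquad∎$$

The representation argument uses only one unselected common candidate, so $W$ even satisfies the stronger axiom $(\sqrt2+\varepsilon)$-mPJR+ of [13]. By Observation 2, every instance also has an $O(\log^2k)$-stable outcome that is in the $6.25$-$q$-core for all $q$ at once.

## 5 Conclusion and future work

The metric JR axioms can force a constant fraction of the population to prefer one omitted candidate. The stretch at which this stops is $1$ for mJR and $\sqrt2$ for mPJR.

The main remaining question is whether the factor $\log^2k$ in Theorem 7 can be replaced by a constant. One logarithm comes from counting scales. The other comes from Lemma 8, which concerns only rankings and may be of independent interest. For mJR, the leading constant is determined up to a factor of two.

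Our lower bounds do not settle the case in which only proportional fairness is required. For $N\subseteq C$, is the optimal factor $2$ of [9] compatible with constant stability? It would also be interesting to find the two thresholds in Euclidean spaces.
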